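# Rationalizable herds in timing games with informational externalities

Claude

*Autonomous unpublished manuscript*

## Introduction

A firm that loses money in a new market may stay because its rivals stay. A laboratory may pursue a disappointing line of research because no competitor has given it up. This is reasonable, since those who persist presumably have better results. But everyone can reason in this way, and one may fear that a group will hold on to a bad project forever.

Rosenberg, Solan and Vieille (2004, 2007; henceforth RSV) showed that this cannot happen in equilibrium. In their game, each player operates a one-arm bandit, and the arms are either all good or all bad. Payoffs are private, while exit is public and irreversible. In every equilibrium, whatever the number of players, everyone eventually leaves a bad arm. The argument uses each player's knowledge of the others' strategies. Such knowledge is hard to acquire in a game that is played once, and in which nothing is seen of a player except the date at which she leaves.

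This paper asks whether rationality alone is enough. Players know the game, apply Bayes' rule, know that the others do so, and so on, but they need not guess each other's strategies correctly. We call the players who stay forever on a bad arm a *wrong herd*.

It turns out that wrong herds have a critical size. Let $D$ be the Kullback–Leibler divergence of the bad payoff distribution from the good one, and let $C$ be their Chernoff information. Our first result is that a wrong herd of $M$ players is compatible with every finite order of mutual knowledge of rationality if and only if
$$(M-1)\,C>D.$$
The prior, the discount factor and the total number of players play no role. Two players never suffice. With Gaussian payoffs, five never suffice and six always do.

The intuition is as follows. On a bad arm, a player's own payoffs bring unfavorable evidence at rate $D$ per stage. An opponent who ignores the others survives $n$ stages on a bad arm with probability roughly $e^{-Cn}$, so her presence brings favorable evidence at rate $C$. An opponent who is reassured by the others stays longer, and her presence means less. Hence $M-1$ companions can outweigh one's own experience only if $(M-1)C>D$.

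We then turn to common knowledge of rationality, which is more demanding than all finite orders taken separately. The same inequality remains the best possible condition on $C$ and $D$. In particular, there are three-player games with a rationalizable profile under which, with probability close to one, nobody ever leaves a bad arm. The same happens in large Gaussian games with suitably patient players. On the other hand, under a log-concavity assumption, impatient players have a single rationalizable strategy. In large enough groups of such players, a wrong herd survives every finite order of reasoning and disappears in the limit.

The game has been studied under equilibrium assumptions, as have its relatives in Murto and Välimäki (2011) and Renault *et al.* (2025). We know of no earlier analysis of its rationalizable strategies, in the sense of Bernheim (1984) and Pearce (1984). We build on RSV's observation that the best reply to any profile is a cut-off strategy, and on their bounds on cut-offs.

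The closest work in technique is Harel *et al.* (2021). They study myopic agents who choose reversible actions and know each other's strategies. They estimate the probability of a long wrong consensus by large deviations of each agent's private evidence, and we borrow this idea. The constants $C$ and $D$ appear there as the learning speed of an isolated agent and as a bound on that of a group. A wrong consensus always ends in their model.

Permanent wrong herds are familiar from models in which agents act once and misunderstand their predecessors; see Eyster and Rabin (2010), Bohren and Hauser (2021) and Arieli *et al.* (2023). The second step of our best-reply iteration is the analog of Eyster and Rabin's naive player. Here, however, players keep receiving correct private evidence, which is what creates a critical size, and their conjectures must survive further reasoning. Asking whether an equilibrium prediction follows from such reasoning is in the spirit of Guesnerie (1992). The gap between finite orders and common knowledge recalls Rubinstein (1989).

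Section 1 sets up the model and Section 2 states the results. Section 3 studies beliefs and best replies. Sections 4 to 6 contain the proofs, and Section 7 concludes. Four technical lemmas are proven in the appendix.

## 1 The model

### 1.1 Rules and assumptions

There are $N\ge2$ players. The common type $\Theta$ of their arms is $H$ with probability $p_0\in(0,1)$, and $L$ otherwise. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probabilities and expectations given $\Theta=\theta$. Under $\mathbf P_\theta$, the payoffs $X^i_n$ are i.i.d. across players $i$ and stages $n\geq0$.

Everyone is active in stage 0. In each stage $n\ge1$, the active players simultaneously decide whether to drop out for good. At that point, player $i$ knows $X^i_0,\dots,X^i_{n-1}$ and all earlier exit decisions. If she drops out in stage $t^i\le\infty$, she receives $\sum_{n<t^i}\delta^nX^i_n$, where $\delta\in(0,1)$.

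We omit indices when they do not matter, and assume the following.

- **A1.** Payoffs have a finite variance.
- **A2.** $\mathbf E_H[X]>0>\mathbf E_L[X]$.
- **A3.** The two laws of $X$ are equivalent, with continuous densities $f_H$ and $f_L$.
- **A4.** The variable $Z:=\ln (f_H(X)/f_L(X))$ has a density, and is unbounded above and below.
- **A5.** $\mathbf E_L[Z^2]<\infty$.

The first four assumptions are those of RSV. Set $S^i_n:=Z^i_0+\dots+Z^i_{n-1}$. Based on her payoffs alone, player $i$ assigns odds $e^{S^i_n}p_0/(1-p_0)$ to $H$.

The function $\Lambda(\lambda):=\ln\mathbf E_L[e^{\lambda Z}]$ is strictly convex on $[0,1]$ and vanishes at both ends. It is therefore minimized at some $\lambda_0\in(0,1)$. Define
$$D:=-\mathbf E_L[Z],\qquad C:=-\Lambda(\lambda_0),\qquad N^*:=\min\{M\in\mathbf N:(M-1)C>D\}.$$
Jensen's inequality gives $0<C\le\lambda_0D<D$, so that $N^*\ge3$.

We call payoffs *Gaussian* if both laws are normal with the same variance. Under $\mathbf P_L$, the variable $Z$ is then normal with mean $-D$ and variance $2D$. Hence $C=D/4$ and $N^*=6$.

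### 1.2 Strategies and conjectures

A *history* for player $i$ is a pair $(n,\alpha)$, where $n\ge1$ and $\alpha=(\alpha_j)_{j\ne i}$ is a *status vector*. Here $\alpha_j=l$ if $j$ dropped out in stage $l<n$, and $\alpha_j=\blacksquare$ if she is still active. We also write $\blacksquare$ for the vector with no exit.

A *strategy* prescribes when to drop out, as a measurable function of the history and of one's own past payoffs. Strategies that almost surely yield the same exit time against every behavior of the others are identified. A *cut-off strategy* is given by real numbers $b_n(\alpha)$, and drops out at $(n,\alpha)$ if and only if $S^i_n\le b_n(\alpha)$. It is *symmetric* if its cut-offs are invariant under permutations of the entries of $\alpha$. Every player can then use it.

A *conjecture* of player $i$ is a random profile of strategies for her opponents, drawn independently of $\Theta$ and of the payoffs. Formally, as in Aumann (1964), it is a jointly measurable family of profiles indexed by a probability space $(U,\nu)$.

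Given a conjecture, let $a_\theta(n,\alpha)$ be the $\mathbf P_\theta$-probability that the status in stage $n$ is $\alpha$, if $i$ stays in. By **A3**, $a_H$ and $a_L$ vanish together. The conjecture is *regular* if they are positive at every history.

### 1.3 Orders of rationality

**Definition 1.1** *Let $R_1$ be the set of best replies to regular conjectures. Let $R_{k+1}$ be the set of best replies to conjectures under which all opponents use strategies in $R_k$. The members of $R_k$ are* rational of order $k$.

**Definition 1.2** *A strategy is* rationalizable *if it belongs to a family of sets $(E^i)$ such that every strategy in $E^i$ is a best reply to some conjecture, regular or not, under which each opponent $j$ uses strategies in $E^j$.*

Equilibrium strategies are rationalizable. We will see that the sets $R_k$ decrease, and contain all rationalizable strategies.

### 1.4 Comments

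Regularity rules out arbitrary conduct after events that a player deemed impossible. It is needed only in the first round.

Conjectures may correlate the strategies of different opponents. All the herds we construct rely on independent conjectures, so the results hold under either convention.

RSV also allow players to drop out in stage 0. Doing so is strictly dominated when the prior exceeds the one-player cut-off. This is the case in the games constructed for Theorems 2.3 and 2.5.

## 2 Main results

Let $M_\infty$ be the number of players who never drop out. Our benchmark is statement **P9** of RSV (2004, Theorem 2.6 and Section 2.2.2).

**Theorem 2.1 (equilibrium; RSV)** *In every equilibrium, $\mathbf P_L(M_\infty=0)=1$.*

### 2.1 Finite orders

**Theorem 2.2 (critical size)** *For every $N$, $\delta$ and $p_0$, the following statements hold.*

**H1** *If all players are rational of order $2N+1$, then $\mathbf P_L(0<M_\infty<N^*)=0$.*

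**H2** *For every $k$, there is a symmetric strategy that is rational of order $k$ and such that, when all players use it, $\mathbf P_L(M_\infty=M)>0$ for every $M$ with $N^*\le M\le N$.*

For $N<N^*$, the conclusion of Theorem 2.1 therefore does not require equilibrium. For larger $N$, a group on a bad arm unravels completely once fewer than $N^*$ members remain.

### 2.2 Common knowledge

Statement **H1** applies to rationalizable strategies. In **H2**, however, the strategy depends on $k$, and the probability of a herd may vanish as $k$ grows. The next result shows that it need not vanish.

**Theorem 2.3 (rationalizable herds)** *Let $N\ge3$, $\delta$, $p_0$ and $\varepsilon>0$ be given, and let $0<C_0<D_0<(N-1)C_0$. There are payoff laws satisfying **A1–A5**, with $|C-C_0|<\varepsilon$ and $|D-D_0|<\varepsilon$, and a rationalizable profile under which*
$$\mathbf P_L(M_\infty=N)\geq1-\varepsilon .$$

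Thus the probability of a rationalizable wrong herd is zero when $(N-1)C\le D$. It can be made arbitrarily close to one near any pair $(C,D)$ on the other side of this line. The profile is simple: each player best-replies to a single symmetric strategy, which in turn is the best reply to hers.

For given payoff laws, the inequality is not sufficient, and the discount factor matters.

**Theorem 2.4 (impatient players)** *Assume that $Z$ has a log-concave density under $\mathbf P_L$, and let $\beta\ge1$ bound its densities under both types. If $\delta\le1/(12N\beta)$, then $\bigcap_kR_k$ contains exactly one strategy for each player. In particular, the equilibrium is unique, and it is the only rationalizable profile.*

RSV (2004, Remark 5.8) ask whether the equilibrium in which everyone enters is unique. For this class of games, the answer is positive.

### 2.3 Large games

The payoff laws in Theorem 2.3 are built for the purpose. With many patient players, Gaussian laws will do.

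**Theorem 2.5 (large games)** *Fix Gaussian payoffs and a prior. There are discount factors $\delta_N\to1$, and rationalizable profiles of the corresponding $N$-player games, such that $\lim_{N\to\infty}\mathbf P_L(M_\infty=N)=1$.*

### 2.4 Discussion

A myopic player only has to interpret the past. Her first decision is a one-person problem, her second depends only on the others' first decisions, and so on. Each round of reasoning settles one more stage. Theorem 2.4 says that this conclusion survives a little patience.

A patient player also cares about what the others will reveal. If she expects them to leave on bad news, she waits, and is then reassured by their presence. If she expects them to wait, she has nothing to learn from them, and leaves on bad news. These two attitudes can justify each other. When everyone holds the first, and the group has reached the critical size, the waiting need not end.

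## 3 Beliefs

### 3.1 Private beliefs

The *exit time* of a real sequence $(c_n)_{n\ge1}$ is $\tau:=\inf\{n\ge1:S_n\le c_n\}$. The evidence conveyed by the presence of a player who uses these cut-offs is
$$r_n:=\frac{\mathbf P_H(\tau\ge n)}{\mathbf P_L(\tau\ge n)}.$$
We need the following standard random walk estimates, proven in Appendix A.

**Lemma 3.1**

*(a) One has $1=r_1\le r_2\le\cdots$.*

*(b) If $c_n\le K$ for all $n$, then $\mathbf P_H(\tau<\infty)\le e^K\,\mathbf P_L(\tau<\infty)$ and $\mathbf P_H(\tau=\infty)>0$.*

*(c) If $c_n\le K$ for all $n$, then $\mathbf P_L(\tau\ge n)\ge e^{-Cn-K'\sqrt n}$, where $K'$ depends only on $K$ and on the payoff laws.*

*(d) If $c_n\ge-K$ for all $n$, with $K\ge0$, then $\mathbf P_L(\tau\ge n)\le e^{K-C(n-1)}$.*

*(e) If $|c_l|\le K$ for $l\le n$, then $\mathbf P_\theta(\tau=n)$ and $\mathbf P_\theta(\tau>n)$ exceed a positive number that depends only on $K$, $n$ and the payoff laws.*

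### 3.2 Posterior beliefs and best replies

Fix a conjecture of player $i$ and a history $(n,\alpha)$. Let $A_j$ be the event that player $j$, when faced with the exits listed in $\alpha$, behaves before stage $n$ as $\alpha_j$ says. Given her strategy, this event depends only on her own payoffs. Hence
$$a_\theta(n,\alpha)=\int_U\prod_{j\ne i}\mathbf P_\theta(A_j)\,d\nu. \tag{1}$$
If $j$ uses a cut-off strategy, then $A_j$ is $\{\tau\ge n\}$ or $\{\tau=\alpha_j\}$, where $\tau$ is the exit time of her cut-offs along this history. By Lemma 3.1(e), every conjecture on cut-off strategies is regular.

A *continuation rule* at $(n,\alpha)$ is a stopping time $\sigma\ge n+1$ based on $X^i_n,X^i_{n+1},\dots$ and on subsequent exits. It is *private* if it ignores those exits. Set
$$T_\theta(\sigma):=\mathbf E_\theta\Big[\sum_{l=n}^{\sigma-1}\delta^{l-n}\,\Big|\,(n,\alpha)\Big]\in\Big[1,\frac1{1-\delta}\Big],\qquad \gamma(n,\alpha):=\inf_\sigma\frac{T_L(\sigma)}{T_H(\sigma)}.$$
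Let $\gamma^*$ be the infimum over private rules. It depends on neither the history nor the conjecture, and $1-\delta\le\gamma(n,\alpha)\le\gamma^*$. Finally, set
$$\bar x:=\ln\frac{(1-p_0)\,|\mathbf E_L[X]|}{p_0\,\mathbf E_H[X]},\qquad x^*:=\bar x+\ln\gamma^*,\qquad \underline x:=\bar x+\ln(1-\delta).$$

The next lemma restates RSV (2004, Corollary 5.5 and Lemma 6.2) in the index form of Gittins (1979).

**Lemma 3.2** *A regular conjecture has a unique best reply. It is the cut-off strategy*
$$b_n(\alpha)=\bar x+\ln\gamma(n,\alpha)-\ln\frac{a_H(n,\alpha)}{a_L(n,\alpha)}. \tag{2}$$
*In particular,*
$$\underline x\;\le\; b_n(\alpha)+\ln\frac{a_H(n,\alpha)}{a_L(n,\alpha)}\;\le\; x^*. \tag{3}$$
*A best reply to an arbitrary conjecture follows (2) at every history with $a_L(n,\alpha)>0$.*

**Proof.** Since $\sum_n\delta^n|X^i_n|$ is integrable, the usual optimal stopping criterion applies. A strategy is optimal if and only if, almost surely, it stays in when the supremum of continuation payoffs is positive and drops out when it is negative.

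At $(n,\alpha)$ with $S^i_n=s$, the posterior odds of $H$ are $\frac{p_0}{1-p_0}e^s\frac{a_H}{a_L}$. Under type $\theta$, a rule $\sigma$ yields $\mathbf E_\theta[X]T_\theta(\sigma)$. Up to a positive factor independent of $\sigma$, its expected payoff is therefore
$$T_H(\sigma)\Big(\gamma(n,\alpha)\,e^{s-b_n(\alpha)}-\frac{T_L(\sigma)}{T_H(\sigma)}\Big).$$
If $s>b_n(\alpha)$, this is positive for some $\sigma$. If $s<b_n(\alpha)$, it is at most $\gamma(n,\alpha)(e^{s-b_n(\alpha)}-1)<0$ for every $\sigma$. Ties have probability zero by **A4**. ■

The cut-offs of a best reply will always mean those in (2). For a symmetric cut-off strategy $\phi$, we denote by $B(\phi)$ the best reply when all opponents use $\phi$. It is again symmetric.

**Corollary 3.3** *The sets $R_k$ decrease, consist of cut-off strategies, and contain all rationalizable strategies.*

**Proof.** Members of $R_1$ are cut-off strategies, so conjectures on $R_1$ are regular. Hence $R_2\subseteq R_1$, and $R_{k+1}\subseteq R_k$ by induction.

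Let $(E^i)$ be as in Definition 1.2. Suppose that all its strategies use cut-offs before stage $n$. By (1) and Lemma 3.1(e), every history of stage $n$ then has positive probability under every conjecture on these strategies. By Lemma 3.2, they use cut-offs in stage $n$ as well. By induction they are cut-off strategies, and the conjectures that justify them are regular. So they belong to $R_1$, and inductively to every $R_k$. ■

### 3.3 The one-player cut-off

Let $\phi_1$ be the strategy whose cut-offs all equal $x^*$. It is optimal for a single player.

It also belongs to $R_1$. Indeed, consider the regular conjecture that the opponents leave at independent geometric times, unrelated to their payoffs. Then $a_H=a_L$. Every continuation rule is a mixture of private rules, with the same weights under both types, so $\gamma(n,\alpha)=\gamma^*$.

Write $\rho:=\delta/(1-\delta)$ and $q:=\mathbf P_H(Z>0)\in(0,1)$. The following bounds are proven in Appendix A.

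**Lemma 3.4** *One has $1/(1+\rho q)\le\gamma^*\le K(1-\delta)$, where $K$ depends only on the payoff laws.*

## 4 Proof of Theorem 2.2

### 4.1 Proof of H1

Past exits and continued presence have to be controlled together, because a conjecture may correlate their meanings. We do so by induction on the number of exits.

**Proposition 4.1** *Let $\alpha$ be a status vector with $m$ exits. There is a constant $K_\alpha$ such that, at every history $(n,\alpha)$,*
$$b_n(\alpha)\le K_\alpha\quad\text{for every strategy in }R_{2m+2}, \tag{4}$$
$$b_n(\alpha)\ge-(N-1-m)\,Cn-K_\alpha\sqrt n\quad\text{for every strategy in }R_{2m+3}. \tag{5}$$

**Proof.** Assume that both claims hold, for all players, for vectors with fewer than $m$ exits.

Take a conjecture on $R_{2m+1}$, and consider an opponent $j$ who has dropped out according to $\alpha$. In stages $1,\dots,\alpha_j$, she faced status vectors with fewer than $m$ exits. By the induction hypothesis, her cut-offs in these stages lie in a bounded interval that depends only on $\alpha$. By Lemma 3.1(e), $\mathbf P_\theta(A_j)\ge\eta$ for both types, where $\eta>0$ depends only on $\alpha$.

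For an active opponent, Lemma 3.1(a) gives $\mathbf P_H(A_j)\ge\mathbf P_L(A_j)$. By (1), $a_H(n,\alpha)\ge\eta^ma_L(n,\alpha)$. Now (4) follows from (3), for all players and all vectors with $m$ exits.

Next take a conjecture on $R_{2m+2}$. An active opponent has faced status vectors from a finite list determined by $\alpha$, each with at most $m$ exits. By (4), all her cut-offs along the history are below a constant that depends only on $\alpha$. Lemma 3.1(c) and (1) yield
$$a_L(n,\alpha)\ge\eta^m e^{-(N-1-m)(Cn+K'\sqrt n)}.$$
Since $a_H\le1$, (5) follows from (3). ■

Suppose now that all players use strategies in $R_{2N+1}$, and let $0<M<N^*$ with $M\le N$. If $M_\infty=M$, then some player $i$ stays forever, and her status vector is eventually equal to some $\alpha$ with $m=N-M$ exits. We have $2m+3\le2N+1$ and $(N-1-m)C=(M-1)C\le D$. By (5),
$$S^i_n+Dn>-K_\alpha\sqrt n\quad\text{for all large }n.$$
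Under $\mathbf P_L$, the left-hand side is a centered random walk with positive finite variance. By the law of the iterated logarithm, this event has probability zero. There are countably many pairs $(i,\alpha)$, and **H1** follows. ■

### 4.2 Proof of H2

Set $\phi_{k+1}:=B(\phi_k)$, so that $\phi_k\in R_k$. It suffices to show that $\phi_k$ has the required property for every even $k$.

Fix $M$ with $N^*\le M\le N$. Let $\alpha$ be a status vector in which $N-M$ opponents left in stage 1 and the other $M-1$ are active. Let $c^k_1$ be the cut-off of $\phi_k$ in stage 1, and let $c^k_n$ be its cut-off at $(n,\alpha)$ for $n\ge2$. Let $\tau_k$ be the exit time of this sequence.

Against $\phi_k$, one has $a_\theta(n,\alpha)=\mathbf P_\theta(\tau_k=1)^{N-M}\mathbf P_\theta(\tau_k\ge n)^{M-1}$ for $n\geq 2$. By (3),
$$c^{k+1}_n=-(M-1)\ln\frac{\mathbf P_H(\tau_k\ge n)}{\mathbf P_L(\tau_k\ge n)}+O(1), \tag{6}$$
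where the last term is bounded in $n$ for fixed $k$.

**Step 1: if $(c^k_n)_n$ is bounded, then $\mathbf P_L(\tau_{k+1}=\infty)>0$.**

By (6) and Lemma 3.1(b,d), there is $K$ such that $c^{k+1}_n\le K-(M-1)Cn$ for all $n$. Since $(M-1)C>D$, the law of large numbers shows that
$$\inf_{n\ge1}\big(S_n-S_1+(M-1)Cn\big)>-\infty,\qquad \mathbf P_L\text{-a.s.}$$
This infimum is independent of $S_1$, which is unbounded above. So with positive probability, $S_n>c^{k+1}_n$ for all $n$.

**Step 2: if $\mathbf P_L(\tau_k=\infty)>0$, then $(c^{k+1}_n)_n$ is bounded.**

By Lemma 3.1(a), the ratio in (6) lies between 1 and $1/\mathbf P_L(\tau_k=\infty)$.

The sequence $(c^1_n)$ is constant. By the two steps, $\mathbf P_L(\tau_k=\infty)>0$ for every even $k$. When all players use such a $\phi_k$,
$$\mathbf P_L(M_\infty=M)\ge\mathbf P_L(\tau_k=1)^{N-M}\,\mathbf P_L(\tau_k=\infty)^M>0.\qquad■$$

## 5 Common knowledge of rationality

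### 5.1 Cycles of best replies

The constants in Section 4.2 may deteriorate at each step. We now give a condition under which the iteration closes into a cycle. The first lemma is proven in Appendix B.

**Lemma 5.1** *There is a convex set $\Phi$ of symmetric cut-off strategies, compact in the product topology and containing $\phi_1$, that $B$ maps continuously into itself.*

For $\eta>0$, let $\Phi_\eta$ be the set of strategies in $\Phi$ such that $x^*-\eta\le b_n(\blacksquare)\le x^*$ for all $n$. Until the first exit, such a player behaves almost as if she were alone. For a symmetric cut-off strategy $\phi$, let $\tau(\phi)$ be the exit time of its sequence $(b_n(\blacksquare))_n$.

**Lemma 5.2** *Assume that $N\,\mathbf P_L(\tau(B(\phi))<\infty)\le\varepsilon$ for every $\phi\in\Phi_\eta$, where*
$$1-\varepsilon\ \ge\ e^{-\eta}\Big(1+\frac{\varepsilon\, e^{x^*}}{1-\delta}\Big). \tag{7}$$
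*Then there is a rationalizable profile under which $\mathbf P_L(M_\infty=N)\ge1-\varepsilon$.*

**Proof.** Let $\phi\in\Phi_\eta$ and $\psi:=B(\phi)$. We first show that $B(\psi)\in\Phi_\eta$. By (3) and Lemma 3.1(a), both $\psi$ and $B(\psi)$ satisfy $b_n(\blacksquare)\le x^*$.

Let the opponents of $i$ use $\psi$, and let $G$ be the event that none of them ever leaves if $i$ stays in. Then $\mathbf P_L(G)\ge1-\varepsilon$. By Lemma 3.1(b), $\mathbf P_H(G^c)\le\varepsilon e^{x^*}$.

A continuation rule $\sigma$ at $(n,\blacksquare)$ coincides on $G$ with a private rule $\sigma_0$. Given the type, $G$ is independent of $i$'s payoffs. Hence
$$a_LT_L(\sigma)\ge(1-\varepsilon)\,T_L(\sigma_0),\qquad a_HT_H(\sigma)\le T_H(\sigma_0)+\frac{\varepsilon e^{x^*}}{1-\delta}.$$
Since $T_H(\sigma_0)\ge1$, condition (7) gives $a_LT_L(\sigma)\ge e^{-\eta}\gamma^*a_HT_H(\sigma)$. By (2), the cut-off of $B(\psi)$ at $(n,\blacksquare)$ is at least $x^*-\eta$.

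Thus $B\circ B$ maps the nonempty compact convex set $\Phi_\eta$ continuously into itself. By the Schauder–Tychonoff theorem, it has a fixed point $\phi$. The strategies $\phi$ and $\psi=B(\phi)$ are best replies to each other, so both are rationalizable. When everyone uses $\psi$, the $\mathbf P_L$-probability that someone leaves is at most $N\,\mathbf P_L(\tau(\psi)<\infty)\le\varepsilon$. ■

### 5.2 Proof of Theorem 2.3

We perturb a bandit with conclusive good news. The construction depends on a large parameter $w$. Limits are taken as $w\to\infty$, and constants do not depend on $w$.

**Step 1: the law of $Z$.**

Under $\mathbf P_L$, let $Z=Y+V$, with $Y$ and $V$ independent. The variable $V$ is normal with mean $-w^{-2}$ and variance $2w^{-2}$, so that $\mathbf E_L[e^V]=1$. The variable $Y$ is given by
$$Y=\begin{cases}w^2&\text{with probability } q_we^{-w^2},\\ -w&\text{with probability }(D_0-C_0)/w,\\ -C_0&\text{otherwise.}\end{cases}$$
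The number $q_w$ is determined by $\mathbf E_L[e^Y]=1$, and converges to $q_0:=1-e^{-C_0}$. The density of $Z$ under $\mathbf P_H$ is defined as $e^z$ times its density under $\mathbf P_L$. Direct computation gives
$$D\to D_0,\qquad \mathrm{Var}_L(Z)=O(w),\qquad \mathbf P_H(Z>0)\to q_0,\qquad \mathbf P_L(Z>0)\to0.$$
Moreover, $\Lambda(\lambda)\to-\lambda C_0$ for each $\lambda\in(0,1)$, and $\Lambda\ge-C_0-o(1)$ uniformly on $[0,1]$. Hence $C\to C_0$.

Consider the private rule that stays in forever if the next value of $Z$ is positive, and drops out otherwise. It has $T_L\to1$ and $T_H\to1+\rho q_0$. Together with the lower bound in Lemma 3.4, this gives $\gamma^*\to1/(1+\rho q_0)$.

**Step 2: the payoffs.**

Set $q_1:=1-(1-q_0)^N>q_0$, and fix $\eta>0$ such that
$$3\eta<\min\Big\{C_0,\ \ln\frac{1+\rho q_1}{1+\rho q_0}\Big\}.$$
Let $X:=Z-h$ for a constant $h\in(\mathbf E_L[Z],\mathbf E_H[Z])$. Then $Z$ is the log-likelihood ratio of $X$, and **A1–A5** hold. As $h$ varies, $\bar x$ takes every real value while $\gamma^*$ is unchanged. Choose $h$ so that $x^*=-C_0+2\eta<0$.

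Let $\phi\in\Phi_\eta$, write $\tau=\tau(\phi)$, and let $c_n$ be the cut-off of $B(\phi)$ at $(n,\blacksquare)$. All estimates below are uniform in $\phi$. For some $\kappa>0$ and all large $w$,
$$\mathbf P_L(\tau\ge2)\le\mathbf P_L(Z>-C_0+\eta)\le\mathbf P_L(Y=w^2)+\mathbf P_L(V>\eta)\le e^{-\kappa w^2}. \tag{8}$$
Also, $\mathbf P_H(\tau\ge2)\ge\mathbf P_H(Z>0)$, and $\mathbf P_H(\tau=\infty)\ge1-e^{x^*}$ by Lemma 3.1(b).

**Step 3: the best reply waits in stage 1.**

Consider the following continuation rule in stage 1. Stay in forever if $Z^i_1>0$ or if some opponent stays in at stage 1; otherwise drop out in stage 2. Against $\phi$, it has $T_L\to1$ and $\liminf T_H\ge1+\rho q_1$.

In stage 1, $a_H=a_L=1$. By (2) and the choice of $\eta$, we get $c_1\le x^*-3\eta=-C_0-\eta$ for large $w$. Therefore
$$\mathbf P_L(S_1\le c_1)\le\mathbf P_L(Y=-w)+\mathbf P_L(V\le-\eta)\to0.$$

**Step 4: it keeps waiting.**

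Since $x^*<0$, inequality (3) gives
$$c_n\le(N-1)\ln\frac{\mathbf P_L(\tau\ge n)}{1-e^{x^*}}.$$
For $n\ge2$, the probability on the right is at most $e^{-\kappa w^2}$ by (8), and at most $e^{C_0-C(n-1)}$ by Lemma 3.1(d). Choose $s\in(0,1)$ such that $s(N-1)C_0>D_0$, and take the geometric mean of these two bounds with weights $1-s$ and $s$. We obtain constants $\kappa',\mu>0$ such that, for large $w$,
$$c_n\le-\kappa'w^2-(D+\mu)n\quad\text{for all }n\ge2.$$

We now use the inequality of Hájek and Rényi (1955). If $W_n$ is a centered random walk whose steps have variance $v$, and $(z_n)$ is positive and non-decreasing, then $\mathbf P(|W_n|\ge z_n\text{ for some }n)\le v\sum_nz_n^{-2}$. With $W_n=S_n+Dn$, it gives
$$\mathbf P_L(S_n\le c_n\text{ for some }n\ge2)\le\sum_{n\ge1}\frac{\mathrm{Var}_L(Z)}{(\kappa'w^2+\mu n)^2}\le\frac{\mathrm{Var}_L(Z)}{\mu\kappa'w^2}\to0.$$

By Steps 3 and 4, $\mathbf P_L(\tau(B(\phi))<\infty)\to0$ uniformly on $\Phi_\eta$. Since $\eta$, $x^*$ and $\delta$ are fixed, (7) holds for every small $\varepsilon$. Lemma 5.2 concludes the proof. ■

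### 5.3 Proof of Theorem 2.4

Under log-concavity, a small change in a player's cut-offs makes a small change in what her behavior reveals. The precise statement is proven in Appendix B.

**Lemma 5.3** *Assume that $Z$ has a log-concave density under $\mathbf P_L$. Let $\tau$ and $\tau'$ be the exit times of two sequences whose first $l$ terms differ by at most $d$. Let $(A,A')$ be either $(\{\tau>l\},\{\tau'>l\})$ or $(\{\tau=l\},\{\tau'=l\})$. Under each type, the laws of $S_l$ given $A$ and given $A'$ can be coupled so that the two variables differ by at most $d$.*

Let $d^k_n\in[0,\infty]$ be the supremum of $|b_l(\alpha)-b'_l(\alpha)|$ over all players, all pairs of their strategies in $R_k$, and all histories $(l,\alpha)$ with $l\le n$. Set $d^k_0=0$. These numbers are non-decreasing in $n$ and non-increasing in $k$. Let $d_n:=\lim_kd^k_n$. We will show that $d_n=0$ for all $n$, by comparing the two variable terms of (2) across conjectures on $R_k$.

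**Step 1: the past.**

With the notation of Lemma 5.3, $\mathbf P_H(A)/\mathbf P_L(A)=\mathbf E_L[e^{S_l}\mid A]$. So the logarithm of this ratio changes by at most $d$ when $A$ is replaced by $A'$.

For two profiles in $R_k$, the values of $\ln(a_H/a_L)$ at $(n,\alpha)$ therefore differ by at most $(N-1)d^k_{n-1}$. The same bound holds for two conjectures, since by (1) the ratio $a_H/a_L$ is a weighted average of the ratios for profiles.

By (2), $d^{k+1}_n\le(N-1)d^k_{n-1}+|\ln(1-\delta)|$. Hence
$$d_n\le N^n\,|\ln(1-\delta)|. \tag{9}$$

**Step 2: the future.**

Fix a type, a history $(n,\alpha)$, a continuation rule $\sigma$, and two profiles in $R_k$. Conditionally on the history, the variables $S^j_{n-1}$ of the active opponents are independent. By Lemma 5.3, we may couple them within $d^k_{n-1}$ across the two profiles. Use the same subsequent payoffs in both copies of the game.

Suppose that the two copies have produced the same exits before stage $n+l$. Opponent $j$ then acts differently in stage $n+l$ only if $Z^j_{n+l-1}$ falls in an interval determined by earlier variables. Its length is at most $d^k_{n-1}+d^k_{n+l}\le2d^k_{n+l}$.

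The first discrepancy thus occurs in stage $n+l$ with probability at most $\min\{1,2N\beta d^k_{n+l}\}$. It can affect player $i$ only from the next stage on. So the two values of $T_\theta(\sigma)$ differ by at most
$$\Delta^k_n:=\frac{\delta}{1-\delta}\sum_{l\ge0}\delta^l\min\{1,\,2N\beta\, d^k_{n+l}\}.$$
By averaging, this bound extends to conjectures. Since $T_\theta\ge1$, the two values of $\ln\gamma(n,\alpha)$ differ by at most $2\Delta^k_n$.

**Step 3: contraction.**

By (2) and the first two steps, $d^{k+1}_n\le(N-1)d^k_{n-1}+2\Delta^k_n$. Letting $k\to\infty$ by dominated convergence,
$$d_n\le Nd_{n-1}+\frac{4N\beta\delta}{1-\delta}\sum_{l\ge0}\delta^ld_{n+l}.$$
The quantity $\|d\|:=\sup_nd_n/(2N)^n$ is finite by (9), and satisfies
$$\|d\|\le\Big(\frac12+\frac{4N\beta\delta}{(1-\delta)(1-2N\delta)}\Big)\|d\|.$$
When $\delta\le1/(12N\beta)$, the second fraction is at most $\frac13\cdot\frac{24}{23}\cdot\frac65<\frac12$. Hence $\|d\|=0$, and $\bigcap_kR_k$ contains at most one strategy for each player. It contains one, since $B$ has a fixed point in $\Phi$ by Lemma 5.1. ■

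## 6 Large games

This section proves Theorem 2.5. We choose the discount factor so that many players would leave a bad arm in stage 1 if each acted alone, whereas none would if each expected to learn the type in stage 2. Limits are taken as $N\to\infty$, and inequalities are meant for large $N$.

**Step 1: the discount factor.**

Let $F$ be the distribution function of $Z$ under $\mathbf P_L$. Define $y_N$ by $F(y_N)=1/N$, and fix $\eta>0$ with $4\eta<-\ln q$. The usual normal tail estimates give $y_N\sim-\sqrt{4D\ln N}$ and, for some $\kappa>0$,
$$NF(y_N-\eta)\to0,\qquad (N-1)F(y_N+\eta)\ge e^{\kappa|y_N|}. \tag{10}$$
Choose $\delta_N$ so that $\underline x=y_N-2\eta$. Then $\delta_N\to1$ and $1/(1-\delta_N)=O(e^{|y_N|})$. By Lemma 3.4,
$$-\ln(1-\delta_N+\delta_Nq)\le x^*-\underline x\le\ln K.$$
It follows that $x^*\ge y_N+2\eta$, that $x^*\to-\infty$, and that $e^{x^*}/(1-\delta_N)$ is bounded.

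Let $\phi\in\Phi_\eta$, with cut-off $b_1\ge y_N+\eta$ in stage 1. Let $c_n$ be the cut-off of $B(\phi)$ at $(n,\blacksquare)$. The number of opponents who leave in stage 1 is binomial. Its mean under $\mathbf P_L$ is $\mu:=(N-1)F(b_1)$, and its mean under $\mathbf P_H$ is at most $e^{x^*}\mu$. By (10), $\mu/\ln N\to\infty$ uniformly in $\phi$.

**Step 2: stage 1.**

Consider the rule that drops out in stage 2 if at least $\mu/2$ opponents have left, and otherwise stays in forever. The binomial Chernoff bound and Markov's inequality give, respectively,
$$T_L\le1+\frac{e^{-\mu/8}}{1-\delta_N}\to1,\qquad T_H\ge\frac{1-2e^{x^*}}{1-\delta_N}.$$
By (2), $c_1\le\underline x+\eta=y_N-\eta$. By (10), $N\,\mathbf P_L(S_1\le c_1)\to0$.

**Step 3: later stages.**

Let $r_n$ be the ratio of Section 3.1 for $\tau(\phi)$. By (3), $c_n\le-(N-1)\ln r_n$. For $n\ge2$, Lemma 3.1(a) gives
$$r_n\ge r_2\ge1+(1-e^{x^*})F(b_1)\ge e^{F(b_1)/2},$$
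so that $c_n\le-\mu/2$.

Parts (b) and (d) of the same lemma give $r_n\ge\frac12e^{C(n-1)-|y_N|}$. Hence $c_n\le-(N-1)Cn/2$ for $n\ge n_0:=2(|y_N|+C+1)/C$.

For $n\ge n_0$, we average these two bounds on $c_n$. For $2\le n<n_0$, we use the first bound and $2Dn_0\le\mu/4$. In both cases,
$$c_n\le-\mu/4-2Dn.$$
Under $\mathbf P_L$, the process $e^{-S_n-2Dn}$ is a positive martingale with mean one. By the maximal inequality,
$$N\,\mathbf P_L(S_n\le c_n\text{ for some }n\ge2)\le Ne^{-\mu/4}\to0.$$

Thus $N\,\mathbf P_L(\tau(B(\phi))<\infty)\to0$ uniformly on $\Phi_\eta$. Since $e^{x^*}/(1-\delta_N)$ is bounded, Lemma 5.2 applies with $\varepsilon=\varepsilon_N\to0$. ■

## 7 Concluding remarks

### 7.1 What the members of a herd believe

No finite history refutes the conjectures that support our herds, since they are regular. They are nevertheless wrong in a strong sense.

Suppose that player $i$'s conjecture gives positive probability to the actual profile of her opponents, as in Kalai and Lehrer (1993). If she stayed forever with positive $\mathbf P_L$-probability, with final status $\alpha$, then $a_L(n,\alpha)$ would be bounded away from zero. By (3), her cut-offs would be bounded below, which contradicts $S^i_n\to-\infty$. This is RSV's argument for Theorem 2.1. It shows that every member of a wrong herd gives probability zero to the true profile.

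### 7.2 Unequal players

Section 4 uses symmetry only to lighten notation. Suppose that each player has her own discount factor and payoff laws, with constants $C_i$ and $D_i$. The same proof shows that a set $J$ of players can be the wrong herd at every finite order if and only if
$$\sum_{j\in J\setminus\{i\}}C_j>D_i\quad\text{for every }i\in J.$$
No pair satisfies this condition, because $C_i<D_i$ for each player.

### 7.3 An open question

Theorem 2.2 is exact for every game. Under common knowledge, we have found the best condition on $(N,C,D)$, but no characterization game by game. In particular, we do not know the least number of players for which some Gaussian game has a rationalizable wrong herd. It is at least six by Theorem 2.2, and finite by Theorem 2.5.

## Appendix

### A Beliefs

We repeatedly use the identity $\mathbf P_H(A)=\mathbf E_L[e^{S_n}1_A]$, valid for events $A$ determined by $X_0,\dots,X_{n-1}$.

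**Proof of Lemma 3.1.** We start with (e), which shows that $r_n$ is well defined.

(e) The two events contain, respectively, $\{S_1,\dots,S_{n-1}>K,\ S_n\le-K\}$ and $\{S_1,\dots,S_n>K\}$. Both have positive probability by **A4**.

(a) One has $r_n=\mathbf E_L[e^{S_n}\mid\tau\ge n]$ and $r_{n+1}=\mathbf E_L[e^{S_n}\mid\tau\ge n,\ S_n>c_n]$. The second quantity is at least the first.

(b) The first claim follows from $\mathbf P_H(\tau<\infty)=\mathbf E_L[e^{S_\tau}1_{\tau<\infty}]$. Applied to the constant sequence $-1$, it shows that the walk stays above $-1$ forever with $\mathbf P_H$-probability at least $1-e^{-1}$. Hence $\mathbf P_H(\tau=\infty)\ge(1-e^{-1})\,\mathbf P_H(Z>K+1)>0$.

(c) Requiring the first step to exceed $K$ gives
$$\mathbf P_L(\tau\ge n)\ge\mathbf P_L(Z>K)\,\mathbf P_L(S_1,\dots,S_n>0).$$
Let $\mathbf Q$ be the law under which the steps are i.i.d., with density $e^{\lambda_0z+C}$ relative to their law under $\mathbf P_L$. Since $\lambda_0$ is an interior minimizer of $\Lambda$, they are centered and have a finite variance under $\mathbf Q$. Moreover,
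$$\mathbf P_L(S_1,\dots,S_n>0)\ge e^{-Cn-\sqrt n}\,\mathbf Q(S_1,\dots,S_n>0,\ S_n\le\sqrt n).$$
If $S_n>0$, some cyclic shift of the $n$ steps has all its partial sums positive: start at the last minimum of $S_0,\dots,S_{n-1}$. The last probability is therefore at least $\frac1n\mathbf Q(0<S_n\le\sqrt n)$. By the central limit theorem, $\mathbf Q(0<S_n\le\sqrt n)$ has a positive limit. This proves (c) for large $n$. The remaining values of $n$ are covered by increasing $K'$.

(d) For $n\ge2$, Markov's inequality gives $\mathbf P_L(\tau\ge n)\le\mathbf P_L(S_{n-1}>-K)\le e^{\lambda_0K-C(n-1)}$. The case $n=1$ is trivial. ■

**Proof of Lemma 3.4.** Shift time so that a private rule is a stopping time $\sigma\ge1$, with $T_\theta=\sum_{l\ge0}\delta^l\mathbf P_\theta(\sigma>l)$. Let $J:=\min\{m\ge0:Z_m>0\}$.

On $\{J\ge l\}$ one has $S_l\le0$, so $\mathbf P_H(\sigma>l,\,J\ge l)\le\mathbf P_L(\sigma>l)$. For $m<l$, it follows that
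$$\mathbf P_H(\sigma>l,\,J=m)\le q\,\mathbf P_H(\sigma>m,\,J\ge m)\le q\,\mathbf P_L(\sigma>m).$$
Multiplying by $\delta^l$ and summing yields $T_H\le(1+\rho q)T_L$. This is the lower bound.

For the upper bound, take $\sigma=\inf\{l:S_l\le-1\}$. The drift is negative under $\mathbf P_L$, so $T_L\le\mathbf E_L[\sigma]<\infty$. By Lemma 3.1(b), $T_H\ge(1-e^{-1})/(1-\delta)$. ■

### B Common knowledge of rationality

**Proof of Lemma 5.1.** We define bounds $K_n$ recursively. Suppose that the opponents' cut-offs in each stage $l<n$ lie in $[-K_l,K_l]$. By (1) and Lemma 3.1(e), all the numbers $a_\theta(n,\alpha)$ are then at least some $\eta_n\in(0,1]$. By (3), the cut-offs of the best reply in stage $n$ lie in $[-K_n,K_n]$, where $K_n:=\max\{|\underline x|,|x^*|\}-\ln\eta_n$.

Let $\Phi$ be the set of symmetric cut-off strategies that satisfy all these bounds. It is convex and compact, contains $\phi_1$, and is mapped into itself by $B$.

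Since the variables $S_l$ have no atoms, the law of the status vector in any given stage is continuous in $\phi\in\Phi$. Thus $a_\theta(n,\alpha)$ is continuous and positive. Because of discounting, $T_\theta(\sigma)$ is continuous in $\phi$, uniformly in $\sigma$. Since $T_\theta\ge1$, the infimum $\gamma(n,\alpha)$ is continuous. By (2), so is $B$. ■

**Proof of Lemma 5.3.** Fix a type, and let $g$ be the corresponding density of $Z$. It is log-concave, because the two densities differ by the factor $e^z$.

For nonnegative functions, write $u\preceq v$ if $u(y)v(x)\le u(x)v(y)$ whenever $x<y$. This is the likelihood ratio order, and for densities it implies stochastic dominance. It is preserved by the following two operations.

* Multiplying $u$ and $v$ by the indicators of $(c,\infty)$ and $(\tilde c,\infty)$, or of $(-\infty,c]$ and $(-\infty,\tilde c]$, where $c\le\tilde c$. This is immediate from the definition.
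* Convolving both functions with $g$. Indeed, by the composition formula in Karlin (1968), the difference $(u*g)(x)(v*g)(y)-(u*g)(y)(v*g)(x)$ equals
$$\iint_{s<t}\big[u(s)v(t)-u(t)v(s)\big]\big[g(x-s)g(y-t)-g(x-t)g(y-s)\big]\,ds\,dt,$$
and both brackets are nonnegative for $x<y$.

Let $(c_m)$ and $(c'_m)$ be the two sequences. Compare the walk $S$, with cut-offs $c_m$, to the walk $S+d$, with cut-offs $c'_m+d\ge c_m$. By log-concavity, the densities of $S_1$ and $S_1+d$ are ordered by $\preceq$. Alternating the two operations, we find that the law of $S_l$ given $A$ is stochastically dominated by the law of $S_l+d$ given $A'$.

The same holds with $A$ and $A'$ exchanged. The two quantile functions thus differ by at most $d$, and the quantile coupling has the required property. ■
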